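# Locally Optimal Noise Estimation in the Spiked Covariance Model of Arbitrary Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the noise level of a Gaussian spiked covariance matrix when $p/n$ has a positive limit. The spikes are unknown, and their number $\rho$ may be proportional to the dimension. When the noise part of the sample spectrum separates from the rest, we find the smallest possible asymptotic variance. It involves a half-plane capacity, and at proportional rank it is strictly below the variance of Mestre's estimator. For a diverging number of spikes with a limiting profile, separation is also necessary for the rate $n$. In general the local minimax error is then $\rho^{\omega+o(1)}/n$, up to a logarithmic factor, where $\omega$ is a harmonic measure. One estimator, which uses no information about the spikes, attains both the constant and the exponent.

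## 1. Introduction

In the spiked model of Johnstone (2001), a $p\times p$ covariance matrix has $\rho$ large eigenvalues, the spikes. Its other eigenvalues share one value $\sigma^2$, the noise level. Rank selection and eigenvalue shrinkage both need an estimate of $\sigma^2$. This paper asks how accurate such an estimate can be, given $n$ Gaussian observations with $p/n\to c\in(0,\infty)$.

Chételat and Wells (2014) treated $c<1$ and a fixed set of spikes above the threshold $\sigma^2(1+\sqrt c)$ of Baik, Ben Arous and Péché (2005). Their main theorem gives a strongly consistent estimator whose error, multiplied by $n$, lies between two asymptotically normal sequences. They also showed that the rate $n$ cannot be improved. Still at fixed rank, Passemier, Li and Yao (2017) obtained a centered normal limit with variance $2\sigma^4/c$, and Jiang (2022) extended their approach to generalized spiked models.

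At proportional rank, the closest work assumes finitely many distinct population eigenvalues. Mestre (2008) estimated them when the sample spectrum splits into clusters. Yao, Couillet, Najim and Debbah (2013) proved a central limit theorem for his estimator with complex Gaussian data. Yao, Kammoun and Najim (2012) removed the splitting condition when the number of distinct eigenvalues is known. Chhaibi, Gamboa, Kammoun and Velasco (2023) gave a Cramér–Rao bound, with an unspecified constant, in a model with finitely many atoms.

We allow any number of spikes, in any bounded configuration, and prove three results.

1. Under a separation condition, our estimator has a centered normal limit at rate $n$. At fixed rank the condition is the threshold above.
2. Its variance is the local minimax constant among all estimators. It is strictly smaller than that of Mestre's estimator whenever $\rho/n$ has a positive limit.
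3. If $\rho\to\infty$ and the spikes have a limiting profile, the rate $n$ is impossible without separation. We find the exact exponent of the local minimax error, and the same estimator attains it.

Several ingredients have earlier sources. The contour statistics extend those of Mestre (2008). Fitting a spectrum through the Marčenko–Pastur equation follows El Karoui (2008) and Ledoit and Wolf (2015). Choosing the simplest fit compatible with the data is an idea of Donoho (1988). The lower bounds combine an inequality of Bhattacharyya (1946) type with the differential inequality method of Hodges and Lehmann (1951). They differentiate along cycles, which also govern the likelihood ratios studied by Banerjee and Ma (2018). The planar domain we use is analogous to that of Biane (1997). The role of harmonic measure in analytic continuation is classical; see Ransford (1995) and Trefethen (2020).

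Section 2 constructs the estimator, and Section 3 states its properties and the lower bounds. Section 4 gives examples and comparisons. Section 5 discusses limitations, and Section 6 contains the proofs.

**Notation.** We write $\mathbb H$ for the upper half-plane and $\phi[x_1,\dots,x_k]$ for a divided difference. The Cauchy transform of a measure $F$ is $\int(z-x)^{-1}dF(x)$. Contours are positively oriented. Constants $C$ do not depend on $n$ and may change from line to line.

## 2. Construction

We observe the $p\times n$ matrix $X=\Sigma_n^{1/2}Z$, where $Z$ is the upper left corner of an infinite array of independent standard normal variables. Let $l_1\ge\dots\ge l_n$ be the eigenvalues of $X^\top X/n$. The eigenvectors of $\Sigma_n$ are arbitrary and unknown.

**Definition 1.** The sequence $\{\Sigma_n\}$ is *spiked* if its eigenvalues are
$$\lambda_1\ge\dots\ge\lambda_\rho>\lambda_{\rho+1}=\dots=\lambda_p=\sigma_n^2,$$
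with $\rho=\rho_n\ge0$, and the following hold:

- $\sigma_n^2\to\sigma^2>0$ and $b_n=(p-\rho)/n\to b\in(0,\infty)$;
- the spikes stay in a fixed compact subset of $(\sigma^2,\infty)$;
- $n^{-1}\sum_{i\le\rho}\delta_{\lambda_i}$ converges weakly to a finite measure $\mu$, possibly zero.

Put $\nu=b\delta_{\sigma^2}+\mu$ and
$$\psi(w)=w+\int\frac{\lambda w}{w-\lambda}\,d\nu(\lambda),\qquad \theta(w)=\int\frac{\lambda^2}{|w-\lambda|^2}\,d\nu(\lambda).$$
Then
$$\psi[w_1,w_2]=1-\Theta(w_1,w_2),\qquad \Theta(w_1,w_2)=\int\frac{\lambda^2\,d\nu(\lambda)}{(w_1-\lambda)(w_2-\lambda)},\tag{2.1}$$
and $|\Theta(w_1,w_2)|^2\le\theta(w_1)\theta(w_2)$. In particular, $\operatorname{Im}\psi(w)=(1-\theta(w))\operatorname{Im}w$, and $\psi$ is injective on $\{\theta<1\}$.

For $z\in\mathbb H$, the equation $\psi(w)=z$ has a unique solution $w(z)\in\mathbb H$. The function $G=1/w$ is the Cauchy transform of a probability measure $F$ on $[0,\infty)$ (Silverstein and Bai, 1995). Since $\theta(w(z))<1$, we have $\operatorname{Im}w(z)\ge\operatorname{Im}z$ and $|w(z)-z|\le C$. A subscript $n$ marks the same objects built from $\nu_n=n^{-1}\sum_{i\le p}\delta_{\lambda_i}$.

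Our results are expressed through the bounded open set
$$\Omega=\{w\in\mathbb C:\theta(w)>1\}.$$
It carries all the mass of $\nu$ (Section 6.1). Let $\Omega_0$ be its component containing $\sigma^2$.

**Definition 2.** A spiked sequence is *separated* if $\theta(u_*)<1$ for some $u_*\in(\sigma^2,\liminf\lambda_\rho)$, with the convention $\lambda_0=\infty$.

For functions holomorphic on $\Omega$ and real on the real axis, define
$$V(\phi_1,\phi_2)=\sum_{k\ge1}\frac2k\int\phi_1[x_1,\dots,x_k]\,\phi_2[x_1,\dots,x_k]\prod_{j=1}^kx_j^2\,d\nu(x_j),$$
and let $V(\phi)=V(\phi,\phi)$. A function given on or near $\Omega_0$ is taken to be zero on $\Omega\setminus\Omega_0$ when it is an argument of $V$.

Under separation we shall estimate $f(\sigma^2)$, for holomorphic $f$, with asymptotic variance $V(f')/b^2$. Solving for $\sigma^2$ gives the variance $V(f')/(bf'(\sigma^2))^2$. We now minimize this over $f$. Let
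$$A=\{w\in\mathbb H:\theta(w)\ge1,\ \operatorname{Re}w\ge u_*\},$$
which does not depend on the choice of $u_*$. There is a unique conformal map $\chi$ from $\mathbb H\setminus A$ onto the lower half-plane such that
$$\chi(w)=\frac1{w-\sigma^2}+R(w),\qquad R(w)=\kappa(w-\sigma^2)+O(|w-\sigma^2|^2).$$
The number $\kappa\ge0$ is the half-plane capacity of the image of $A$ under $w\mapsto1/(\sigma^2-w)$. Moreover,
$$\operatorname{Im}R(w)=\mathrm E_w\operatorname{Im}\frac1{\sigma^2-\mathsf W_\tau},\tag{2.2}$$
where $\mathsf W$ is planar Brownian motion and $\tau$ is its exit time from $\mathbb H\setminus A$ (Lawler, 2005, Section 3.4).

By reflection, $R$ is holomorphic on the domain $\mathcal D$ obtained by removing $A$, its mirror image and $[u_*,\infty)$ from $\mathbb C$. On $\mathcal D$ define
$$f_*(w)=w+\int\frac{\lambda w}{w-\lambda}\,d\mu(\lambda)-b\sigma^4\big(R(w)-R(0)\big).\tag{2.3}$$
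This differs from $\psi-b\sigma^4\chi$ by a real constant. Finally, put
$$\mathcal E=f_*'(\sigma^2)=1-\int\frac{\lambda^2\,d\mu(\lambda)}{(\lambda-\sigma^2)^2}-b\sigma^4\kappa,\qquad v_*=\frac{2\sigma^4}{b\,\mathcal E}.\tag{2.4}$$

**Proposition 1.** *For a separated sequence, every $\phi$ holomorphic on $\Omega_0$ and real on the real axis satisfies*
$$V(f_*',\phi)=2b\sigma^4\phi(\sigma^2).$$
*Consequently $\mathcal E>0$ and $V(\phi)\ge v_*b^2\phi(\sigma^2)^2$, with equality at $\phi=f_*'$.*

The estimator is built in three steps. Write $\hat G(z)=n^{-1}\sum_j(z-l_j)^{-1}$ and $\hat w=1/\hat G$.

*Step 1: the sparsest fit.* For a $p\times p$ covariance matrix $\Sigma$, let $G_\Sigma$ be defined as $G_n$ is for $\Sigma_n$, and set
$$D(\Sigma)=\sum_{m\ge1}m^{-20}\sup\big\{|\hat G(z)-G_\Sigma(z)|:\operatorname{Im}z\ge1/m,\ |z|\le m\big\}.$$
Consider the diagonal matrices with entries in $[0,2l_1]$ and $D(\Sigma)\le(\log n)/n$. Among them, choose measurably one whose smallest eigenvalue has the largest multiplicity. If there is none, take the zero matrix. Call its smallest eigenvalue $\check\sigma^2$, and let $\check\nu$ be its eigenvalue counting measure divided by $n$.

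*Step 2: refinement.* Let
$$\hat\rho=\max\big\{j<n:\sqrt{l_j}-\sqrt{l_{j+1}}>n^{-1/6},\ \sqrt{l_{j+1}}>n^{-1/6}\big\},$$
where $\max\emptyset=0$. Put $\hat b=(p-\hat\rho)/n$ and $\Delta=\min(1,l_{\hat\rho}-l_{\hat\rho+1})$, with $l_0=\infty$. Let $\mathcal C$ be the circle with diameter $[-1,l_{\hat\rho+1}+\Delta/3]$, and let $\hat u=\hat w(l_{\hat\rho+1}+2\Delta/3)$. Define
$$L(f)=\frac1{2\pi i\,\hat b}\oint_{\mathcal C}f(\hat w)\left(\frac{z\hat w'}{\hat w^2}+\frac{\hat w''}{2n\hat w'}\right)dz,\qquad\bar\sigma^2=L(\mathrm{id}).$$
Thus $\bar\sigma^2$ is Mestre's estimator, with an added term that removes its bias for real data.

Let $\hat f$ be the function (2.3) computed from $(\check\nu,\hat u,\hat b,\bar\sigma^2)$ in place of $(\nu,u_*,b,\sigma^2)$. Here $\mu$ is replaced by the restriction of $\check\nu$ to $[\hat u,\infty)$. Set
$$\tilde\sigma^2=\bar\sigma^2+\frac{L(\hat f)-\hat f(\bar\sigma^2)}{\hat f'(\bar\sigma^2)},$$
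or $\tilde\sigma^2=0$ if one of these quantities is undefined.

*Step 3: combination.* The final estimator $\hat\sigma^2$ is the point nearest to $\tilde\sigma^2$ in the interval $\check\sigma^2\pm(\log n)^2/n$.

## 3. Properties

The first result gives the limit law of the estimator.

**Theorem 1.** *For every spiked sequence, $\hat\sigma^2\to\sigma^2$ almost surely. If the sequence is separated, then*
$$n(\hat\sigma^2-\sigma_n^2)\xrightarrow{\ d\ }\mathrm N(0,v_*).$$
*In that case, almost surely, $\hat\rho=\rho$ for large $n$ and $\hat v=2\bar\sigma^4/(\hat b\hat f'(\bar\sigma^2))\to v_*$.*

Our lower bounds come from a finite-sample inequality. Call a statistic *invariant* if $T(OX)=T(X)$ for all orthogonal $O$.

**Lemma 1.** *Let $T$ be bounded and invariant, and let $\Phi(\lambda_1,\dots,\lambda_p)$ be its mean as a function of the population eigenvalues. At a point with distinct positive coordinates, put $\varphi(\lambda_i)=\partial_i\Phi$. Then*
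$$\operatorname{Var}T\ge\sum_{k=1}^p\frac{2}{k\,n(n+2)\cdots(n+2k-2)}\sum_{i_1,\dots,i_k\text{ distinct}}\varphi[\lambda_{i_1},\dots,\lambda_{i_k}]^2\prod_{j=1}^k\lambda_{i_j}^2.$$

The term $k=1$ is the Cramér–Rao bound. The other terms force $\varphi$ to be close to a holomorphic function on $\Omega$.

Let $\mathrm B_n(\delta)$ be the set of covariance matrices with exactly $\rho$ spikes whose ordered eigenvalues are within $\delta$ of those of $\Sigma_n$. Write $s(\Sigma)$ for the noise level of $\Sigma$. The infima below run over all estimators $\hat s$, including those that depend on $\Sigma_n$ and $\delta$.

**Theorem 2.** *Let the sequence be separated. For all $\delta,M>0$,*
$$\liminf_n\inf_{\hat s}\sup_{\Sigma\in\mathrm B_n(\delta)}\mathrm E_\Sigma\min\{n^2(\hat s-s(\Sigma))^2,4M^2\}\ge\big(v_*^{-1/2}+M^{-1}\big)^{-2}.$$
*For all $M>0$,*
$$\lim_{\delta\to0}\limsup_n\sup_{\Sigma\in\mathrm B_n(\delta)}\mathrm E_\Sigma\min\{n^2(\hat\sigma^2-s(\Sigma))^2,4M^2\}\le v_*.$$

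Letting $M\to\infty$ shows that $v_*$ is the exact local minimax constant and that $\hat\sigma^2$ attains it.

We now drop separation. Say that a spiked sequence has *profile* $H$ if $\rho\to\infty$, the empirical distribution of the spikes converges weakly to $H$, and their largest distance from $K=\operatorname{supp}H$ tends to zero. Define
$$\omega=\mathrm P_{\sigma^2}\big(\mathsf W\text{ hits }K\text{ before it leaves }\Omega\big)\in[0,1).$$

**Theorem 3.** *Let the sequence have a profile.*

*(i) For all $\beta<\omega$ and $\delta>0$,*
$$\liminf_n\inf_{\hat s}\sup_{\Sigma\in\mathrm B_n(\delta)}\mathrm P_\Sigma\big(n|\hat s-s(\Sigma)|\ge\rho^\beta\big)\ge\tfrac12.\tag{3.1}$$

*(ii) For all $\beta>\omega$,*
$$\lim_{\delta\to0}\limsup_n\sup_{\Sigma\in\mathrm B_n(\delta)}\mathrm P_\Sigma\big(n|\hat\sigma^2-s(\Sigma)|\ge\rho^\beta\log^2n\big)=0.$$

*(iii) If the sequence is not separated, then for each $\delta>0$, (3.1) holds for some $\beta>0$.*

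For such sequences, the rate $n$ is therefore locally attainable exactly under separation. At proportional rank the local minimax error is $n^{-(1-\omega)+o(1)}$, where $o(1)$ vanishes as $n\to\infty$ and then $\delta\to0$.

## 4. Application

### 4.1 Example

Suppose first that $\rho=o(n)$. Then $b=c$, and $\Omega$ is the disc of radius $\sqrt c\,\sigma^2$ about $\sigma^2$. Separation means $\liminf\lambda_\rho>\sigma^2(1+\sqrt c)$, and $v_*=2\sigma^4/c$. This case contains the setting of Chételat and Wells (2014).

Next let $\mu=a\delta_{\sigma^2+\gamma}$. Minimizing $\theta$ between the two atoms shows that separation is equivalent to
$$(b\sigma^4)^{1/3}+\big(a(\sigma^2+\gamma)^2\big)^{1/3}<\gamma^{2/3}.$$
Suppose the reverse inequality is strict, and spread the spikes uniformly over a short interval about $\sigma^2+\gamma$. Then $K\subset\Omega_0$ and $\omega>0$. So a power of $n$ can be lost even when every spike is far above the fixed-rank threshold.

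For any separated sequence, Theorem 1 also gives the asymptotic 95% confidence interval $\hat\sigma^2\pm1.96\sqrt{\hat v}/n$.

### 4.2 Comparisons

**Proposition 2.** *For a separated sequence, the bias-corrected Mestre estimator satisfies $n(\bar\sigma^2-\sigma_n^2)\xrightarrow{d}\mathrm N(0,\bar v)$. Here $\bar v=v_*$ if $\mu=0$, and $\bar v>v_*$ otherwise.*

The variance printed in Theorem 2 of Chételat and Wells (2014) is below $2\sigma^4/c$ for small $c$, and it appears to contain a computational error. For $\sigma^2=1$, their expansion reduces to the linear spectral statistic of $c^{-1}\{(1+c)x^{-1}-(1-c)^2x^{-2}\}$. At $x=|1+\sqrt c\,e^{it}|^2$, this function has Fourier coefficients $a_k=-k(-\sqrt c)^k/c$ for $k\ge1$. Its limiting variance is therefore
$$2\sum_{k\ge1}ka_k^2=\frac2c\cdot\frac{1+4c+c^2}{(1-c)^4}>\frac2c.$$
None of our proofs uses their formula.

## 5. Comments

We have assumed Gaussian data and bounded spikes that stay away from the noise level. The lower bounds also use the fact that the eigenvectors are unknown. For a bounded number of spikes, some of them subcritical, we prove only consistency.

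Theorem 3 identifies an exponent and not a constant. Its logarithmic factor is absorbed into $\rho^{o(1)}$ once $\rho$ grows faster than every power of $\log n$.

Step 1 is a nonconvex problem, and we make no claim about its computational cost. Proposition 2 shows that the gain over Mestre's estimator is strict, but not that it is numerically large.

## 6. Technical Results and Proofs

### 6.1 Proofs for Section 2

If $x$ is real and $\theta(x)\le1$, then $\nu([x-r,x+r])\le r^2/\sigma^4$. The set $\operatorname{supp}\nu\setminus\Omega$ is covered by $O(1/r)$ such intervals. Letting $r\to0$ shows that it is $\nu$-null.

Now assume separation. The function $\theta$ increases on $(-\infty,\sigma^2)$, is convex on $(\sigma^2,u_*]$, and decreases strictly in $|\operatorname{Im}w|$. Hence, for $t>\theta(u_*)$, the set $\{\theta>t,\ \operatorname{Re}w<u_*\}$ is bounded by a smooth Jordan curve $\Gamma_t$. In particular $\Gamma_1=\partial\Omega_0$.

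Let $\gamma_1,\gamma_2$ be Jordan curves that enclose $\sigma^2$ and leave $\operatorname{supp}\mu$ outside, with $\max_{\gamma_1}\theta\cdot\max_{\gamma_2}\theta<1$. Let $\phi_j$ be holomorphic on and inside $\gamma_j$. With our convention of extension by zero, Hermite's formula reads
$$\phi_j[x_1,\dots,x_k]=\frac1{2\pi i}\oint_{\gamma_j}\frac{\phi_j(w)\,dw}{\prod_m(w-x_m)}$$
for $\nu$-almost all nodes. Summing over $k$, with geometric convergence, gives
$$V(\phi_1,\phi_2)=-\frac2{(2\pi i)^2}\oint_{\gamma_2}\oint_{\gamma_1}\phi_1(w_1)\phi_2(w_2)\log\big(1-\Theta(w_1,w_2)\big)\,dw_1\,dw_2.\tag{6.1}$$

**Proof of Proposition 1.** In (6.1), take $\gamma_j=\Gamma_{t_j}$ with $t_1<1<t_2$ and $t_1t_2<1$. This shows that $V(f_*',\phi)$ is continuous under locally uniform convergence of $\phi$ on $\Omega_0$. By Runge's theorem we may assume that $\phi$ is a polynomial.

The map $\psi$ is real on $\Gamma_1$ and injective on $\{\theta<1\}$. It therefore maps the curves $\Gamma_t$, $t<1$, to nested curves around the interval $J=\psi(\Gamma_1)$.

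Let $z\in\mathbb H$ tend to a real point outside $J$. A limit point of $w(z)$ cannot lie in $\overline{\Omega}_0$ or in $\mathbb H\cap\{\theta<1\}$. It thus lies in $A\cup(\mathbb R\setminus\{\sigma^2\})$, so $\operatorname{Im}\chi(w(z))\to0$. By Schwarz reflection, $\chi\circ w$ is holomorphic on $\mathbb C\setminus J$. Its imaginary part is bounded near infinity by (2.2), so it is holomorphic there too.

Now take $t_2<t_1<1$ in (6.1) and integrate by parts in $w_1$. This gives $V(f_*',\phi)=\frac2{2\pi i}\oint\phi(w_2)I(w_2)\,dw_2$, where
$$I(w_2)=\frac1{2\pi i}\oint_{\Gamma_{t_1}}f_*(w_1)\left(\frac{\psi'(w_1)}{\psi(w_1)-\psi(w_2)}-\frac1{w_1-w_2}\right)dw_1.$$
The second term integrates to zero. In the first, substitute $z=\psi(w_1)$ and use
$$f_*(w(z))=z-b\sigma^4\chi(w(z))+\text{const}.$$
Cauchy's formula for an exterior domain gives $I(w_2)=b\sigma^4\chi(w_2)+\text{const}$. The residue of $\chi$ at $\sigma^2$ now yields the identity.

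In particular $V(f_*')=2b\sigma^4\mathcal E$. This is positive because $V(f_*',1)\ne0$. The last assertion is the Cauchy–Schwarz inequality. ∎

### 6.2 Proofs for Section 3

We use four known results, stated in our notation.

**(F1)** (Silverstein and Choi, 1995.) A point $x>0$ lies outside $\operatorname{supp}F_n$ if and only if $x=\psi_n(u)$ for some real $u$ with $\theta_n(u)<1$. In that case $u=w_n(x)$.

**(F2)** (Bai and Silverstein, 1999.) Suppose that a fixed neighborhood of $x>0$ misses $\operatorname{supp}F_n$ for large $n$, and that $F((0,x))>0$. Then, almost surely for large $n$, the number of $l_j>x$ equals the number of $\lambda_i>w_n(x)$.

**(F3)** (Bai and Silverstein, 2004.) For large $|z|$, the finite-dimensional laws of $M_n=n(\hat G-G_n)$ converge to those of a Gaussian process. Its mean is $-w''/(2w')$ and its bilinear covariance is $2\partial_{z_1}\partial_{z_2}\log w[z_1,z_2]$.

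**(F4)** Almost surely for large $n$, the sets $\{0\}\cup\{\sqrt{l_j}\}$ and $\{0\}\cup\{\sqrt x:x\in\operatorname{supp}F_n\}$ are within Hausdorff distance $n^{-1/5}$.

The last statement is Theorem 2.2 of Bandeira, Cipolloni, Schröder and van Handel (2024), applied to the symmetric dilation of $X/\sqrt n$. With probability at least $1-e^{-t^2}$, that theorem bounds the Hausdorff distance to the spectrum of the free model by $Cn^{-1/4}(\log n)^{3/4}+Cn^{-1/2}t$. We take $t=\log n$. The Dyson equation of the free model at $\zeta$ reduces to $\psi_n(w)=\zeta^2$, which identifies its nonzero spectrum.

**Lemma 2.** *For $0<\eta\le1$, $\operatorname{Im}z\ge\eta$ and $|z|\le1/\eta$, we have $\|M_n(z)\|_{L^2}\le C\eta^{-12}$. Almost surely, $D(\Sigma_n)\le(\log n)/n$ for large $n$.*

**Proof.** This is the usual integration by parts argument. We may take $\Sigma_n$ diagonal. The gradient of $\hat G(z)$ in $X$ has squared norm $4n^{-3}\sum_jl_j|z-l_j|^{-4}$. This is always at most $8\eta^{-5}n^{-2}$, and its mean is at most $C\eta^{-4}n^{-2}$. By the Poincaré inequality, $\hat G(z)$ has standard deviation at most $C\eta^{-2}/n$.

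Put $\bar w=1/\mathrm E\hat G(z)$. Since $\mathrm E\hat G$ is the Cauchy transform of a probability measure, $\operatorname{Im}\bar w\ge\eta$. Jensen's inequality applied to $\operatorname{Im}\mathrm E\hat G$ gives $|\bar w|\le C\eta^{-3}$.

Let $Z_i^\top$ be the rows of $Z$. Put $\mathcal R=(z-X^\top X/n)^{-1}$ and $\xi_i=Z_i^\top\mathcal RZ_i/n$. Gaussian integration by parts gives
$$\mathrm E\xi_i=\mathrm E\hat G+\lambda_i\mathrm E[\hat G\xi_i]+\lambda_in^{-2}\mathrm E[Z_i^\top\mathcal R^2Z_i]=\frac{1+\lambda_i\mathrm E\xi_i}{\bar w}+O(\eta^{-3}/n).$$
Hence $\mathrm E\xi_i=(\bar w-\lambda_i)^{-1}+O(\eta^{-7}/n)$. The identity $z\hat G-1=n^{-1}\sum_i\lambda_i\xi_i$ then gives $|\psi_n(\bar w)-z|\le C\eta^{-10}/n$.

If this bound is at most $\eta/2$, then $\mathrm E\hat G(z)=G_n(\psi_n(\bar w))$, which is within $C\eta^{-12}/n$ of $G_n(z)$. Otherwise the trivial bound $|\hat G-G_n|\le2/\eta$ suffices.

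By the mean value inequality on discs of radius $1/(2m)$, the $m$th supremum in $D(\Sigma_n)$ has mean at most $Cm^{14}/n$. So $nD(\Sigma_n)$ has bounded mean. By the gradient bound it is a $C$-Lipschitz function of $Z$. Gaussian concentration and the Borel–Cantelli lemma finish the proof. ∎

**Lemma 3.** *Almost surely, $\check\nu\to\nu$ and $\check\sigma^2\to\sigma^2$. Moreover, $n|\check\sigma^2-\sigma_n^2|$ is almost surely*

- *$O(\log n)$ if the sequence is separated;*
- *$O(\rho^\beta\log n)$ for every $\beta>\omega$ if the sequence has a profile.*

**Proof.** Put $\epsilon_n=(\log n)/n$. Almost surely $l_1$ is bounded and eventually exceeds $\lambda_1/2$. By Lemma 2, the true spectrum is therefore eventually among the candidates in Step 1. Marking the fitted objects with a check, we obtain $\check\nu(\{\check\sigma^2\})\ge b_n$ and
$$|G_n(z)-\check G(z)|\le C\epsilon_n(|z|+1/\operatorname{Im}z)^{20}.$$

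Let $w\in\mathbb H$ and $z=\psi_n(w)$, and suppose $t=\operatorname{Im}z>0$. Both $w=w_n(z)$ and $\check w(z)$ have modulus at most $|w|+C$ and imaginary part at least $t$. Between them $|\check\psi'|\le1+Ct^{-2}$. Since $\check\psi(\check w(z))=\psi_n(w)$,
$$|\psi_n(w)-\check\psi(w)|\le C\epsilon_n(1+|w|+1/t)^{24}.\tag{6.2}$$

Any limit point of $\check\nu$ thus has the same function $\psi$ and the same total mass as $\nu$, so it equals $\nu$. A limit point of $\check\sigma^2$ is then an atom of $\nu$ with no mass to its left, so it equals $\sigma^2$. Hence $d=|\check\sigma^2-\sigma_n^2|\to0$.

For the rates we use a symmetric domain $U$ containing $\sigma^2$ and a holomorphic $g$ that is nonnegative on $U\cap\mathbb R$. Put $h(x)=x^2g(x)1_U(x)$. Since $h\ge0$ and the fitted atom has mass at least $b_n$,
$$\begin{aligned}b_n\big(h(\check\sigma^2)-h(\sigma_n^2)\big)&\le\int h\,d(\check\nu-\nu_n)+\frac1n\sum_{i\le\rho}h(\lambda_i)\\&=\frac1{2\pi i}\oint_{\partial U}g\,(\check\psi-\psi_n)\,dw+\frac1n\sum_{i\le\rho}h(\lambda_i).\end{aligned}\tag{6.3}$$
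In both choices below, the real number $\alpha$ has the sign of $\check\sigma^2-\sigma_n^2$.

*Separated sequences.* Take the rectangle $U=(-r,u_*)\times(-r,r)$ with $r$ large, and
$$g(w)=\big((u_*-w)(w+r)\big)^{24}\big(1+\alpha(w-\sigma_n^2)\big)^2.$$
On $\partial U$, $\theta_n$ stays below a constant less than one, and $|g(w)|\le C|\operatorname{Im}w|^{24}$. Also $h$ vanishes at the spikes. By (6.2), the right side of (6.3) is $O(\epsilon_n)$. If $|\alpha|$ is a large constant, then $h(\check\sigma^2)\ge(1+d)h(\sigma_n^2)$ for small $d$. Thus $d=O(\epsilon_n)$.

*Sequences with a profile.* Let $U$ be the region between the curve $w(\mathbb R+i\eta)$ and its mirror image. It is simply connected and lies in a horizontal strip. It contains the closed $\eta/2$-neighborhood $K_\eta$ of $K$ in $\mathbb C$. Let $\omega_\eta(w)$ be the probability that $\mathsf W$, started at $w$, hits $K_\eta$ before leaving $U$.

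The boundary of $\Omega_0$ has only two real points. So $\mathsf W$ almost surely leaves $\Omega_0$ at a nonreal point, where the boundary is smooth, and it then enters $\{\theta<1\}$ at once. Therefore $\limsup_{\eta\to0}\omega_\eta(\sigma^2)\le\omega$. Given $\epsilon>0$, fix a small $\eta$ with $\omega_\eta(\sigma^2)<\omega+\epsilon$.

The function $\omega_\eta$ is the Green potential in $U$ of a symmetric measure on $\partial K_\eta$. Approximate this measure by symmetrically placed atoms of equal weight. This produces $a>0$ and a finite Blaschke product $\Pi$ on $U$, real on $\mathbb R$, such that
$$\big|a\log|\Pi|+\omega_\eta\big|\le\epsilon\quad\text{near }K\cup\{\sigma^2\}.$$
Take $k=\lceil\frac a2\log\rho\rceil$, $|\alpha|=\rho^\epsilon$ and
$$g(w)=\Pi(w)^{2k}e^{-w^2}\big(1+\alpha(w-\sigma_n^2)\big)^2.$$
The Gaussian factor justifies (6.3) on this unbounded domain.

On $\partial U$ we have $|\Pi|=1$ and, for large $n$, $|\operatorname{Im}\psi_n|\ge\eta/2$. At the spikes $h\le C\rho^{3\epsilon-1}$. So the right side of (6.3) is at most $C\rho^{3\epsilon}\epsilon_n$.

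On the other side, $h(\sigma_n^2)\ge\rho^{-\omega-3\epsilon}/C$, and
$$\frac{h(\check\sigma^2)}{h(\sigma_n^2)}\ge(1+\rho^\epsilon d)^2\rho^{-Cd}\ge1+d.$$
For the last step, fix $d_0<\epsilon/C$. For large $\rho$, convexity gives $\rho^{Cd}\le1+\rho^\epsilon d$ on $[0,d_0]$. We conclude that $d\le C\rho^{\omega+6\epsilon}\epsilon_n$. ∎

**Proof of Theorem 1.** Strong consistency follows from Lemma 3 and Step 3. Assume separation from now on.

*The rank.* By (2.1), $\psi_n$ is increasing on $\mathbb R\cap\{\theta_n<1\}$. The first two components of this set are a half-line and an interval containing $u_*$. By (F1), the support of $F_n$ consists, apart from zero, of an interval $J_n$ with right end $x_n$ and a set with left end $y_n$. We put $y_n=\infty$ if $\rho=0$.

The gap $(x_n,y_n)$ contains a fixed neighborhood of $\psi(u_*)$, and $F$ has positive density inside $J$. By (F2) and (F4), $l_{\rho+1}-x_n\to0$, and $l_\rho-y_n\to0$ when $\rho>0$. So $j=\rho$, if positive, eventually meets the conditions defining $\hat\rho$.

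Suppose some $j>\rho$ met them. Then $\sqrt{l_j}$ and $\sqrt{l_{j+1}}$ would be within $n^{-1/5}$ of the interval $\sqrt{J_n}$. Their midpoint would lie in that interval, at distance more than $n^{-1/6}/2$ from zero and from every $\sqrt{l_i}$. This contradicts (F4). Hence $\hat\rho=\rho$ eventually.

*The contour.* It suffices to work along subsequences on which $x_n\to x$ and $y_n\to y\le\infty$. The almost sure events used here do not depend on the subsequence.

On $\mathcal O=\mathbb C\setminus([0,x]\cup[y,\infty))$, Vitali's theorem gives $\hat G,G_n\to G$ locally uniformly. Since $|w_n(z)-z|\le C$, we also have $\hat w,w_n\to w$. By Hurwitz's theorem, $w$ is univalent, and each compact subset of $w(\mathcal O)$ eventually contains no $\lambda_i$. Thus $\psi\circ w$ is the identity on $\mathcal O$. Moreover $\theta<1$ on $w(\mathcal O)$; at real points this follows from $1-\theta=\psi'=1/w'>0$.

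In particular $\hat u$ converges to an admissible value of $u_*$, which we now use. By Cauchy's theorem we may replace $\mathcal C$ by its deterministic limit. The curve $\Gamma=w(\mathcal C)$ encloses $0$ and $\sigma^2$ but no spike. Both $\Gamma$ and its interior lie in $\mathcal D$.

*The limit law of $L$.* Let $f_n$ be random holomorphic functions, real on the real axis, with $f_n(0)=0$. Suppose they converge almost surely to a deterministic $f$, uniformly near $\Gamma$ and its interior. A change of variable gives
$$\frac1{2\pi i}\oint_{\mathcal C}f_n(w_n)\frac{zw_n'}{w_n^2}\,dz=\frac1{2\pi i}\oint_{w_n(\mathcal C)}\frac{f_n(w)}w\left(1+\int\frac{\lambda\,d\nu_n}{w-\lambda}\right)dw=b_nf_n(\sigma_n^2).$$
The integrand on the left is $-zf_n(1/G_n)G_n'$. Replace $G_n$ by $G_{n,t}=G_n+t(\hat G-G_n)$, differentiate in $t$, and integrate by parts in $z$. For large $n$ this gives the exact identity
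$$nb_n\big(L(f_n)-f_n(\sigma_n^2)\big)=\frac1{2\pi i}\oint_{\mathcal C}\left(M_n\int_0^1f_n(1/G_{n,t})\,dt+f_n(\hat w)\frac{\hat w''}{2\hat w'}\right)dz.\tag{6.4}$$

By Lemma 2 and the Helffer–Sjöstrand formula, $\sum_jh(l_j)-n\int h\,dF_n$ has $L^2$ norm at most $C\|h\|_{C^{13}}$ for $h$ supported in a fixed interval. Apply this to $(z-\cdot)^{-1}$ times a smooth cutoff that equals one near both spectra. It follows that $M_n$ is tight as a holomorphic function on relatively compact subdomains of $\mathcal O$.

Any limit in law is, for large $|z|$, the Gaussian process of (F3). Continuation by power series in the connected set $\mathcal O$ shows that it is Gaussian throughout, with the same formulas for its mean and covariance.

The mean cancels the last term of (6.4). By (2.1), $w[z_1,z_2]=1/(1-\Theta(w(z_1),w(z_2)))$. Two integrations by parts and (6.1) therefore give
$$n\big(L(f_n)-f_n(\sigma_n^2)\big)\xrightarrow{d}\mathrm N\big(0,V(f')/b^2\big).\tag{6.5}$$
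Taking $f_n=\mathrm{id}$ shows that $\bar\sigma^2-\sigma_n^2=O_P(1/n)$. Dividing (6.4) by $n$ shows that $\bar\sigma^2\to\sigma^2$ almost surely.

*Convergence of $\hat f$.* By Lemma 3, $\check\theta\to\theta$ locally uniformly on $\mathbb H$. So compact subsets of $\mathbb H\setminus A$ eventually avoid the estimated set $\hat A$, and interior points of $A$ eventually belong to it. A Brownian path that reaches $A$ at a nonreal point enters its interior at once. Hence the exit points in (2.2) converge almost surely.

By bounded convergence, $\operatorname{Im}\hat R\to\operatorname{Im}R$. These harmonic functions are uniformly bounded, and $\hat R(\bar\sigma^2)=0$. It follows that $\hat R\to R$ and $\hat f\to f_*$ locally uniformly on $\mathcal D$. In particular $\hat v\to v_*$.

*Conclusion.* Taylor's formula gives
$$\tilde\sigma^2-\sigma_n^2=\frac{L(\hat f)-\hat f(\sigma_n^2)}{\hat f'(\bar\sigma^2)}+O_P(n^{-2}).$$
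By (6.5) and Proposition 1, $n(\tilde\sigma^2-\sigma_n^2)$ converges in law to $\mathrm N(0,v_*)$. By Lemma 3, $\hat\sigma^2=\tilde\sigma^2$ with probability tending to one. ∎

**Proof of Lemma 1.** Take $\Sigma$ diagonal and write $n_k=n(n+2)\cdots(n+2k-2)$. For small symmetric $Y$, let $\Psi(Y)$ be the mean of $T$ under the covariance $\Sigma^{1/2}(I+Y)\Sigma^{1/2}$.

Let $B$ be a symmetric $k$-tensor over the space of symmetric matrices. The heat equation for Gaussian densities gives $\langle\nabla^k\Psi(0),B\rangle=2^{-k}\mathrm E[TP_B]$, where
$$P_B=\sum B_{i_1j_1\dots i_kj_k}\,{:}Z_{i_1a_1}Z_{j_1a_1}\cdots Z_{i_ka_k}Z_{j_ka_k}{:}$$
is a sum of Wick products over all indices. Put $\mathsf J=I_n^{\otimes k}$, and let permutations act on the $2k$ indices. Then
$$\mathrm EP_B^2=\sum_{\pi\in S_{2k}}\langle B,\pi B\rangle\langle\mathsf J,\pi\mathsf J\rangle\le\|B\|^2\sum_\pi\langle\mathsf J,\pi\mathsf J\rangle=2^kk!\,n_k\|B\|^2.$$
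The last equality is Wick's formula for the $k$th moment of $\chi_n^2$. Wick products of different degrees are orthogonal, so
$$\operatorname{Var}T\ge\sum_{k\ge1}\frac{2^k\|\nabla^k\Psi(0)\|^2}{k!\,n_k}.\tag{6.6}$$

We now compute some entries of these tensors. Let $E_{ij}=e_ie_j^\top+e_je_i^\top$. For $k\ge2$ and distinct $i_1,\dots,i_k$, put $\Sigma_x=\Sigma+\sum_{j<k}x_jE_{i_ji_{j+1}}$. By invariance, the matrix gradient of the mean at $\Sigma_x$ is $q_x(\Sigma_x)$. Here $q_x$ is a polynomial of degree less than $p$ that depends smoothly on $x$, and $q_0$ interpolates $\varphi$.

Every walk from $i_1$ to $i_k$ uses all $k-1$ edges. So $(\Sigma_x^m)_{i_1i_k}$ is divisible by $x_1\cdots x_{k-1}$. At $x=0$ the quotient is the complete symmetric polynomial of degree $m-k+1$ in $\lambda_{i_1},\dots,\lambda_{i_k}$. This is the divided difference of $t^m$ at those points. Therefore
$$\nabla^k\Psi(0)(E_{i_1i_2},\dots,E_{i_ki_1})=2\varphi[\lambda_{i_1},\dots,\lambda_{i_k}]\prod_j\lambda_{i_j}.$$

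The matrices $E_{ij}/\sqrt2$, $i<j$, are orthonormal. For $k\ge3$, each cycle corresponds to $2k$ index tuples and to $k!$ orderings of its edges. Hence $\|\nabla^k\Psi(0)\|^2$ is at least $2^{1-k}k!/k$ times the inner sum in the lemma. The same bound holds for $k=2$, from the entries $(E_{ij},E_{ij})$, and for $k=1$, from the diagonal entries. Substitute these bounds in (6.6). ∎

**Lemma 4.** *Along a spiked sequence, let $T_n$ be uniformly bounded invariant statistics with means $\Phi_n$. For each open $U$ with $\overline U\subset\Omega$ there are holomorphic functions $\phi_n^U$ on $U$, uniformly bounded for large $n$, such that*
$$\max_{\lambda_i\in U}|\partial_i\Phi_n-\phi_n^U(\lambda_i)|=O(n^{-2}).$$
*Every subsequence has a further subsequence along which all the $\phi_n^U$ converge locally uniformly to one holomorphic $\phi$ on $\Omega$. This function is real on the real axis, and $V(\phi)\le\liminf\operatorname{Var}T_n$ along that subsequence.*

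**Proof.** The first and second partial derivatives of the mean of a bounded statistic are $O(n)$. So we may move the eigenvalues by $O(n^{-9})$ and assume that they are at least $n^{-10}$ apart. Call a quantity *negligible* if it is smaller than every power of $1/n$. Put $k=\lceil\log^2n\rceil$ and $a_i=\lambda_i^2/n$. For $m\le2k$, Lemma 1 gives
$$\sum_{i_1,\dots,i_m\text{ distinct}}\varphi[\lambda_{i_1},\dots,\lambda_{i_m}]^2\prod_ja_{i_j}\le Cm.\tag{6.7}$$

*Local approximation.* Fix $w_0\in\Omega$. Choose $\epsilon>0$ so that $u(x)=(|w_0-x|^2+\epsilon)^{-1}$ satisfies $\int x^2u\,d\nu>1$. Let $\pi$ be the probability vector proportional to $(a_iu(\lambda_i))_i$, so that $\pi_i\le C/n$. The sum $\sum_i|w-\lambda_i|^2\pi_i^2/a_i$ converges locally uniformly in $w$. At $w_0$ its limit is at most $1/\int x^2u\,d\nu<1$. So there are a disc $Q\subset\Omega$ about $w_0$ and a number $r<1$ such that the sum is at most $r^2$ on $Q$ for large $n$.

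Consider distinct random indices $i_1,\dots,i_m$, with $m\le2k$. Suppose their law is at most four times a product of such vectors $\pi$, each belonging to one of two fixed discs that contain $w$. Let $r$ be the larger of the two ratios. By (6.7) and the Cauchy–Schwarz inequality,
$$\mathrm E\Big|\varphi[\lambda_{i_1},\dots,\lambda_{i_m}]\prod_{j<m}(w-\lambda_{i_j})\Big|\le C\sqrt m\,r^m.\tag{6.8}$$

Draw $I=(i_1,\dots,i_k)$ from $\pi^{\otimes k}$, conditioned on having distinct entries. The conditioning event has probability $1-O(k^2/n)$. Let $q_I$ be the Lagrange interpolant of $\varphi$ at the corresponding eigenvalues, and put $q^Q=\mathrm Eq_I$.

Newton's interpolation formula and (6.8) give $|q^Q|\le C$ on $Q$. If $\lambda_i\in Q$, Newton's remainder formula and (6.7) with $m=k+1$ give
$$|q^Q(\lambda_i)-\varphi(\lambda_i)|\le C\sqrt{nk}\,r^k,$$
which is negligible.

*Gluing.* Let $I,I'$ be independent samples for discs $Q,Q'$. Draw $I''$ like $I$, conditioned also on avoiding $I\cup I'$. The interpolant on $I\cup I''$ differs from each of $q_I$ and $q_{I''}$ by Newton terms of order $m>k$. The same holds with $I'$ in place of $I$. By (6.8), $q^Q-q^{Q'}$ is negligible on $Q\cap Q'$.

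Cover a compact neighborhood of $\overline U$ by finitely many discs, and combine the $q^Q$ with a smooth partition of unity. The result has a negligible $\bar\partial$-derivative on that neighborhood. Subtracting the Cauchy transform of this derivative gives a holomorphic function $\phi_n^U$. It differs negligibly from each $q^Q$ where both are defined. This proves the first claim.

*The limit.* Montel's theorem, applied on a countable cover of $\Omega$ by discs, gives the subsequence and the function $\phi$. Each $q^Q$ has real coefficients, so $\phi$ is real on the real axis.

The nodes are $n^{-10}$ apart, so divided differences of $\varphi$ and $\phi_n^U$ of any fixed order differ negligibly. Those of $\phi_n^U$ converge locally uniformly to those of $\phi$. In Lemma 1, keep finitely many orders and insert a continuous cutoff supported in $U$. Tuples with a repeated index contribute $O(1/n)$ to the corresponding integrals against $\nu_n$, so we may let $n\to\infty$. Monotone convergence then gives the bound on $V(\phi)$. ∎

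The next lemma moves the spikes so as to oppose a change in the noise level.

**Lemma 5.** *Suppose $\rho\to\infty$ and the empirical distribution of the spikes converges to a law with support $K$. Fix a small $\delta>0$ and $\eta\in(0,\frac12)$, and let $\epsilon_n\to0$ be positive. Put $K^\delta=\{x\in\mathbb R:\operatorname{dist}(x,K)\le\delta/4\}$.*

*Let $T_n$ be bounded and invariant. Suppose that $\mathrm E_{\Sigma^+}T_n-\mathrm E_{\Sigma^-}T_n\ge2\Lambda$ whenever $\Sigma^\pm\in\mathrm B_n(\delta)$ have noise levels $\sigma_n^2\pm\epsilon_n$. Then for large $n$ there are $\Sigma_n^*\in\mathrm B_n(\delta)$, forming a spiked sequence with the same $\nu$, with $|s(\Sigma_n^*)-\sigma_n^2|\le\epsilon_n$ and the following properties. At $\Sigma_n^*$, with $N=\sum_{i\le\rho}|\partial_i\Phi_n|$:*

*(a) $\epsilon_n\sum_{i>\rho}\partial_i\Phi_n\ge\Lambda+\frac12\rho^{-\eta}(N-1)$;*

*(b) every point of $K^\delta$ is within $2\rho^{-\eta}$ of a spike $\lambda_i$ with $|\partial_i\Phi_n|\le N\rho^{2\eta-1}$.*

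**Proof.** Take a $\rho^{-\eta}$-net of $K^\delta$ with $O(\rho^\eta)$ points, and move $\lceil\rho^{1-2\eta}\rceil$ spikes to each point. Only $o(\rho)$ spikes are needed, while each net point has at least $\rho/C$ spikes within distance $\delta/2$. So no spike need move more than $\delta/2$, and $\nu$ is unchanged.

Start from these spikes at time $t=-1$. For $t\in[-1,1]$, let the noise level be $\sigma_n^2+t\epsilon_n$, and let the spikes solve
$$\dot\lambda_i=-\tfrac12\rho^{-\eta}\tanh(\rho\,\partial_i\Phi_n).$$
Each spike moves by at most $\rho^{-\eta}$. So the path stays in $\mathrm B_n(\delta)$, and (b) holds along it by the pigeonhole principle.

Since $x\tanh(\rho x)\ge|x|-1/\rho$,
$$\frac{d\Phi_n}{dt}\le\epsilon_n\sum_{i>\rho}\partial_i\Phi_n-\tfrac12\rho^{-\eta}(N-1).$$
By the mean value theorem, the left side is at least $\Lambda$ at some time. Take $\Sigma_n^*$ at that time. ∎

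In the next two proofs we may decrease $\delta$, since this only strengthens a lower bound.

**Proof of Theorem 2.** Any sequence chosen from $\mathrm B_n(\delta_n)$ with $\delta_n\to0$ is separated and has the same $\nu$. The upper bound therefore follows from Theorem 1 by a diagonal argument.

For the lower bound, suppose that some $\hat s$ has maximal risk at most $v$ along a subsequence. Truncate $n(\hat s-\sigma_n^2)$ to $[-M,M]$, and average it over the rotations $X\mapsto OX$ to obtain an invariant $T_n$. The class $\mathrm B_n(\delta)$ is rotation invariant. By Jensen's inequality, $\mathrm E(T_n-tM)^2\le v$ at each of its members with noise level $\sigma_n^2+tM/n$, $|t|\le1$. At those members $\operatorname{Var}T_n\le v$ and $|\mathrm ET_n-tM|\le\sqrt v$.

Suppose $\mu\ne0$. Apply Lemma 5 with $\epsilon_n=M/n$, $\Lambda=M-\sqrt v$ and $\eta=1/4$, and then Lemma 4 at $\Sigma_n^*$. The left side of (a) converges to $Mb\phi(\sigma^2)$. Hence $N=O(\rho^{1/4})$ and
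$$M-\sqrt v\le Mb\,\phi(\sigma^2),\qquad V(\phi)\le v.\tag{6.9}$$
By (b), $\phi$ vanishes on $K^\delta\cap\Omega$. It therefore vanishes on every component of $\Omega$ that meets $\operatorname{supp}\mu$. Setting $\phi$ to zero outside $\Omega_0$ thus leaves $V(\phi)$ unchanged.

If $\mu=0$, then $\Omega=\Omega_0$. Keeping the spikes fixed, we obtain (6.9) directly from the mean value theorem and Lemma 4.

In both cases Proposition 1 gives $b\phi(\sigma^2)\le\sqrt{v/v_*}$. With (6.9), this yields $1\le\sqrt v\,(v_*^{-1/2}+M^{-1})$. ∎

**Proof of Theorem 3.** *Part (ii)* follows from Lemma 3, Step 3 and the same diagonal argument.

*Part (i).* Let $\omega^\delta\ge\omega$ be the probability that $\mathsf W$, started at $\sigma^2$, hits $K^\delta$ before leaving $\Omega$. We prove (3.1) for every $\beta<\omega^\delta$.

Choose a nonnegative $\omega'>\beta$ and open sets $U'\Subset U\Subset\Omega$ containing $\sigma^2$, such that from all points near $\sigma^2$ the probability of hitting $K^\delta$ before leaving $U'$ is at least $\omega'$. Choose $\eta\in(0,\frac12)$ with
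$$\beta+\eta<(1-2\eta)\omega'.\tag{6.10}$$

Suppose that, along a subsequence, the supremum in (3.1) is at most $\frac12-\Lambda$ for some $\hat s$ and some $\Lambda>0$. Let $T_n$ be the rotation average of $1\{\hat s>\sigma_n^2\}$. Lemma 5 applies with $\epsilon_n=\rho^\beta/n$. Let $\phi_n=\phi_n^U$ be given by Lemma 4 at $\Sigma_n^*$, and put $s^*=s(\Sigma_n^*)$. For large $n$, (a) implies
$$|\phi_n(s^*)|\ge(N+1)\rho^{-\beta-\eta}/C.\tag{6.11}$$

Cover $K^\delta\cap\overline{U'}$ by finitely many nondegenerate compact intervals in $K^\delta\cap U$. By Bernstein's approximation theorem, on each interval $\phi_n$ is within $1/\rho$ of a polynomial of degree $O(\log\rho)$. By (b), this polynomial is $O((N+1)\rho^{2\eta-1})$ on an $O(\rho^{-\eta})$-net of the interval. Since $\rho^{-\eta}\log^2\rho\to0$, Markov's inequality for derivatives of polynomials extends the bound to the whole interval.

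Thus $|\phi_n|\le C(N+1)\rho^{2\eta-1}$ on $K^\delta\cap\overline{U'}$, while $|\phi_n|\le C$ on $U$. The two-constants theorem, applied to the subharmonic function $\log|\phi_n|$, gives
$$|\phi_n(s^*)|\le C\min\{1,(N+1)\rho^{2\eta-1}\}^{\omega'}\le C(N+1)\rho^{-(1-2\eta)\omega'}.$$
By (6.10), this contradicts (6.11).

*Part (iii).* Without separation, $\theta\ge1$ on $(\sigma^2,\min K)$. Raise the noise level by $\delta/2$. Since $s^2/(u-s)^2$ increases strictly in $s\in(0,u)$, the new $\theta$ exceeds one on all of $(\sigma^2+\delta/2,\min K)$. So $K^{\delta/2}$ meets the new $\Omega_0$ in an interval, and the new sequence has $\omega^{\delta/2}>0$. Apply the argument of part (i) to its $\delta/2$-neighborhood, which lies in $\mathrm B_n(\delta)$. ∎

### 6.3 Proofs for Section 4

**Proof of Proposition 2.** By (6.5), the limit law holds with $\bar v=V(1_{\Omega_0})/b^2$. Proposition 1 gives
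$$b^2(\bar v-v_*)=V(f_*'/\mathcal E-1_{\Omega_0}).$$
If $\mu=0$, then $f_*(w)=w$ and the right side is zero.

Conversely, suppose the right side is zero. The atom of $\nu$ at $\sigma^2$ forces every Taylor coefficient of $f_*'/\mathcal E-1$ at that point to vanish. Hence $\psi(w)-b\sigma^4\chi(w)-\mathcal Ew$ is a real constant on $\mathbb H\setminus A$.

If $\mu\ne0$, then $A$ is nonempty, because $\Omega$ carries $\nu$. At a nonreal boundary point of $A$, both $\operatorname{Im}\psi$ and $\operatorname{Im}\chi$ tend to zero, while $\mathcal E\operatorname{Im}w$ does not. This is a contradiction. ∎
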